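\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Wg}{Wg}
\DeclareMathOperator{\Mob}{Mob}
\DeclareMathOperator{\rk}{rk}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\src}{\mathsf{s}}
\newcommand{\snk}{\mathsf{t}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
{\Large Random graph states, moments of growing order\\ and the largest eigenvalue}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

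\begin{abstract}
Consider a marginal of a random graph state on a fixed graph, with Haar unitaries at the vertices and subsystem dimensions that are fixed integer multiples of $N$. Collins, Nechita and \.Zyczkowski expressed its $p$-th moment, for fixed $p$ and $N\to\infty$, through a maximal flow problem. We prove that their formula holds for all $p,N\geq2$ with relative error at most $\exp(Cp^3\log p/N^2)-1$, where $C$ does not depend on $p$ or $N$. The formula is therefore valid up to $p=N^{2/3-o(1)}$, and the exponent $2/3$ cannot be improved in general. We deduce that the rescaled largest eigenvalue lies within $O(N^{-2/3}(\log N)^{4/3})$, in mean, of the right edge of the limiting spectrum. For any fixed connected network of independent complex Gaussian tensors we obtain the same results with the range $p=o(N^{1/2})$, which is optimal in that generality, and the rate $O(N^{-1/2}\log N)$. The proof combines a local description of the subleading diagrams with reflection positivity.
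\end{abstract}

\section{Introduction}

The entanglement of a bipartite pure state is determined by the spectrum of its marginal. For a uniformly random state this spectrum is known in great detail. Its bulk follows the Marchenko--Pastur law, its mean entropy is given by Page's formula \cite{Page}, and its largest eigenvalue has Tracy--Widom fluctuations \cite{Nechita}. Much less is known when the state has a geometric structure, since no formula for the joint density of the eigenvalues is then available in general.

Collins, Nechita and \.Zyczkowski \cite{CNZ} introduced a structured ensemble by placing a maximally entangled pair on each edge of a graph and a Haar unitary at each vertex. Their main theorem says that, for a marginal $\rho_S$ and a \emph{fixed} integer $p$,
\begin{equation}\label{eq:CNZ}
\E\trace\rho_S^p=(1+o(1))\,m_p\,N^{-X(p-1)},\qquad N\to\infty .
\end{equation}
Here $N$ sets the local dimensions, $X$ is the maximal flow in a network attached to the marginal, and $m_p$ is a weighted count of families of non-crossing partitions. The same authors later studied the area law for these states \cite{CNZ2}.

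The Gaussian counterparts of graph states are the random tensor networks used in holography \cite{Hayden,Cheng}. For these, the analogue of \eqref{eq:CNZ} was proved by Hastings \cite{Hastings}. Fitter, Loulidi and Nechita \cite{FLN} computed the limiting distribution in the series-parallel case, and Hu and Nechita \cite{HN} described $m_p$ through a canonical partial order defined by the minimal cuts. These moment formulas also concern fixed $p$, so they do not locate the largest eigenvalue. Recently Xu, Fu, Qiao and Tao \cite{XFQT} proved, for connected Gaussian networks with equal dimensions, that the rescaled largest eigenvalue converges in probability to the edge of the limiting spectrum. Their statement gives no rate. It relies on the strong convergence theorem of Chen, Garza-Vargas and van Handel for tensor GUE models \cite{CGV}.

In this paper we determine how fast $p$ may grow in \eqref{eq:CNZ}, up to a logarithm. For every fixed graph and every marginal that is not trivially pure, we show that the formula holds, on average and in probability, whenever $p^3\log p=o(N^2)$. For the graph with a single loop it already fails when $p$ is of order $N^{2/3}$. This threshold is familiar from Wigner matrices \cite{Soshnikov}, but here it is reached without an explicit formula for $m_p$ and without any assumption on the minimal cuts. As a consequence we determine the largest eigenvalue and the min-entropy of $\rho_S$ at the Tracy--Widom scale $N^{-2/3}$, up to logarithms. The exponent $2/3$ comes from a parity property of graph states. For Gaussian networks without this property, the optimal general exponent is $1/2$.

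The moments are sums over chord diagrams drawn on a circle. We show that each subleading diagram has a fault at some point of the circle, visible from the two half circles adjacent to that point. We cut along the diameter through the fault and apply the Cauchy--Schwarz inequality. This bounds the faulty diagrams by a small multiple of the \emph{whole} sum, which is why the error we obtain is relative.

Several ingredients come from elsewhere. The cutting argument is a form of reflection positivity \cite{FILS}. Our half diagrams are a combinatorial version of Fock space vectors; Fock spaces with a bounded number of particles were used for matrix concentration in \cite{BKNPW}. We also use Jucys' factorisation \cite{Jucys}, Carne's Chebyshev expansion \cite{Carne}, and the uniform Weingarten estimate of Collins and Matsumoto \cite{CM}. The device of evaluating a positive expansion at an auxiliary dimension also appears in \cite{XFQT}.

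Section \ref{sec:model} describes the models and their moments, and Section \ref{sec:tools} develops the diagrammatic tools. The main result, Theorem \ref{thm:main}, is proved in Section \ref{sec:main}. Section \ref{sec:app} treats the largest eigenvalue and the examples that show optimality. Open questions are collected in Section \ref{sec:conc}.

\section{Graph states, networks and their moments}\label{sec:model}

For $\sigma$ in the symmetric group $\Sym_q$, the length $|\sigma|$ is $q$ minus the number of cycles of $\sigma$. Logarithms are natural. The letters $C,c$ denote positive constants that may change from line to line. They depend only on the graph and its marginal (or on the network) and on the integers $d_e$ below.

\subsection{Marginals and their networks}

Let $\Gamma$ be a finite graph without isolated vertices, with loops and multiple edges allowed. Each edge $e$ carries two subsystems of dimension $d_eN$ in a maximally entangled state, where $d_e$ is a fixed positive integer. At each vertex $v$, an independent Haar unitary acts on the set $I_v$ of subsystems located there. This defines the random graph state $\Psi$. For a partition $\{S,T\}$ of all the subsystems, put
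\[
\rho_S=\trace_T|\Psi\rangle\langle\Psi|,\qquad S_v=S\cap I_v,\qquad T_v=T\cap I_v .
\]

\begin{definition}
A \emph{network} is a finite connected loopless multigraph with edge set $E$, a positive integer $d_e$ on each edge, two distinct \emph{terminals} $\src,\snk$, and a set $V$ of \emph{inner} vertices. It is \emph{even} if every inner vertex has even degree.
\end{definition}

We write $\partial U$ for the set of edges leaving a set of vertices $U$. A \emph{cut} is a set $U$ containing exactly one terminal, and $X\geq1$ is the minimum of $|\partial U|$ over all cuts. By the max-flow min-cut theorem there are $X$ edge-disjoint paths from $\src$ to $\snk$. We fix them and call them the \emph{flow paths}. The boundary of a minimal cut consists of exactly one edge from each flow path.

The network of a marginal is obtained from $\Gamma$ as follows. Merge the vertices with $S_v=\emptyset$ into $\src$ and those with $T_v=\emptyset$ into $\snk$, and delete all loops. Join each remaining vertex $v$ to $\src$ by one edge for each element of $T_v$, and to $\snk$ by one edge for each element of $S_v$, with the corresponding values of $d_e$. If the result has no edges, then $\rho_S$ is always pure. We exclude this case and call the other marginals \emph{non-trivial}.

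A merged vertex had at least as much capacity towards its terminal as towards all other vertices, so $X$ is the maximal flow of \cite{CNZ}. The degree of an inner vertex $v$ is $2|I_v|$ minus twice the number of loops at $v$. Hence \emph{the network of a marginal is even}.

\subsection{Sums over permutations}

Let $\bp=(p_1,\dots,p_r)$ and $q=\sum_i p_i$, and let $\gamma\in\Sym_q$ have cycle lengths $p_1,\dots,p_r$. A \emph{configuration} assigns a permutation $\beta_v\in\Sym_q$ to each vertex, with $\beta_\src=\id$ and $\beta_\snk=\gamma$. For real $N\geq1$ put $x_e=1/(d_eN)$ and
\[
Z_\bp=\sum_\beta\ \prod_{e=uv}x_e^{|\beta_u^{-1}\beta_v|},\qquad
\Delta(\beta)=\sum_{e=uv}|\beta_u^{-1}\beta_v|-X(q-r).
\]
The summand is the \emph{weight} of $\beta$, and $\Delta(\beta)$ is its \emph{defect}. The triangle inequality along the flow paths gives $\Delta\geq0$. Configurations of defect zero are called \emph{minimal}. One of them takes the values $\id$ and $\gamma$ on the two sides of a minimal cut.

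In a minimal configuration, $\beta_u=\beta_v$ across each edge off the flow paths. By connectedness, every $\beta_v$ is then \emph{geodesic}, meaning that $|\beta_v|+|\beta_v^{-1}\gamma|=|\gamma|$. A geodesic permutation preserves each cycle of $\gamma$ and is non-crossing on it \cite{NS}. The minimal configurations therefore factor over the cycles of $\gamma$, and we can write
\begin{equation}\label{eq:R}
Z_\bp=N^{-X(q-r)}\,m_{p_1}\cdots m_{p_r}\,\RR_\bp(N),\qquad
m_p=\sum_{\beta\text{ minimal for }(p)}\ \prod_{e=uv}d_e^{-|\beta_u^{-1}\beta_v|}.
\end{equation}
Here $\RR_\bp$ is a polynomial in $1/N$ with non-negative coefficients, constant term $1$ and degree at most $|E|q$. Also $m_1=1$ and $c^p\leq m_p\leq4^{|V|p}$. When all $d_e=1$, the number $m_p$ is the cardinality $\#B$ of \cite{CNZ}.

Let $\langle\,\cdot\,\rangle_N$ be the average over configurations, with probabilities proportional to the weights. Then
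\begin{equation}\label{eq:integrate}
\log\RR_\bp(N)=\int_N^\infty\langle\Delta\rangle_y\,\frac{dy}{y}.
\end{equation}
The function $\langle\Delta\rangle_N$ is non-increasing, because its derivative with respect to $\log N$ is minus a variance.

In an even network, every set of inner vertices has a boundary of even size. Moreover $|\partial U|\equiv\deg\snk\equiv X\pmod 2$ for every cut $U$, and $\sum_e|\beta_u^{-1}\beta_v|\equiv|\gamma|\deg\snk\pmod 2$. Thus $\Delta$ is even and $\RR_\bp$ is a polynomial in $1/N^2$.

\subsection{Gaussian networks and the edge of the spectrum}

Let $N$ be an integer. Give each inner vertex of a network a tensor with one index of range $d_eN$ for each incident edge $e$. All entries of all tensors are independent standard complex Gaussians. Contract the network and multiply by $\prod_ex_e^{1/2}$. The result is a matrix $M$, with rows indexed by the edges at $\snk$ and columns by the edges at $\src$. An edge joining the two terminals contributes an identity factor. For $\rho=MM^*$, Wick's formula gives
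\begin{equation}\label{eq:wick}
\E\prod_{i=1}^r\trace\rho^{p_i}=Z_\bp .
\end{equation}
In particular $\E\trace\rho=1$. Factoring through a minimal cut shows that
\begin{equation}\label{eq:rank}
\rk\rho\leq CN^X,\qquad\text{and likewise}\qquad \rk\rho_S\leq CN^X .
\end{equation}

Consider the probability measure $\E\sum_\lambda\lambda\,\delta_{N^X\lambda}$, where $\lambda$ runs over the eigenvalues of $\rho$. Its $p$-th moment tends to $m_{p+1}$. So $(m_{p+1})_{p\geq0}$ is the moment sequence of a compactly supported probability measure on $[0,\infty)$. The right endpoint $K>0$ of its support satisfies
\begin{equation}\label{eq:K}
K=\lim_{p\to\infty}m_p^{1/p},\qquad m_p\leq K^{p-1}.
\end{equation}
This is the right edge of the limiting eigenvalue distribution.

\section{Diagrammatic tools}\label{sec:tools}

In this section $p\geq2$, and $\bp$ is either $(p)$ or $(p,p)$. Thus $r\in\{1,2\}$ and $q=rp$.

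\subsection{Chord diagrams and irregular slots}

Place $2q$ \emph{slots} $0,\dots,2q-1$ on a circle. Slot $j$ has type \emph{ket} if $\lfloor j/r\rfloor$ is even, and type \emph{bra} otherwise. Join each ket $j$ to $j+r$ by an $\src$-chord and to $j-r$ by a $\snk$-chord, modulo $2q$. These chords form $r$ interlaced cycles of length $2p$.

Number the kets and the bras so that the $\src$-chords represent $\id$ and the $\snk$-chords represent $\gamma$. Then each $\beta_v$ is a matching of kets with bras, whose pairs we call \emph{$v$-chords}. For an edge $e=uv$, the $u$-chords and the $v$-chords form $q-|\beta_u^{-1}\beta_v|$ closed \emph{$e$-loops}.

For two slots $j,k$, let $\omega(j,k)$ be the representative of $k-j$ modulo $2q$ in $(-q,q)$. For antipodal slots put $\omega(j,k)=k-j=\pm q$. The function $\omega$ is antisymmetric. The two \emph{halves} at $j$ are
\[
L_j=\{k:\omega(j,k)<0\},\qquad R_j=\{k:\omega(j,k)>0\}.
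\]
One is an interval of $q$ slots, and the other an interval of $q-1$ slots. A slot $j$ of a loop is \emph{extreme} if the other slots of the loop lie all in $L_j$ or all in $R_j$. By antisymmetry, a loop has at most two extreme slots.

Let $U_j$ be the set of vertices $v$ whose $v$-chord at $j$ ends in $L_j$. This set is a cut, since $r<q$. An edge $e\notin\partial U_j$ is \emph{broken} at $j$ if $j$ is not extreme in its $e$-loop. The slot $j$ is \emph{regular} if $U_j$ is a minimal cut and no edge is broken at $j$.

\begin{lemma}\label{lem:local}
A configuration with $b$ irregular slots has defect at most $|E|b$.
\end{lemma}

\begin{proof}
Let $e=uv$ lie off the flow paths. Each regular slot is extreme in its $e$-loop. So there are at least $q-b/2$ such loops, and $|\beta_u^{-1}\beta_v|\leq b/2$.

Now consider a flow path with $h$ edges. Each regular slot is extreme in its $e$-loop for $h-1$ of these edges. Hence the path carries at least $(h-1)(q-b/2)$ loops that have an extreme slot. We claim that it also carries a loop with no extreme slot.

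For an edge $uv$ of the path, with $u$ nearer to $\src$, traverse the $u$-chords from ket to bra and the $v$-chords from bra to ket. The \emph{winding} of a loop is the sum of $\omega$ over its steps. If $j$ is extreme, then $\omega(k,l)=\omega(j,l)-\omega(j,k)$ for all slots $k,l$ of the loop, so the winding is zero. Now add the windings of all loops on the path. The chords of inner vertices cancel, and each of the $2q$ terminal chords contributes $r$. The total is not zero, which proves the claim.

The sum of $|\beta_u^{-1}\beta_v|$ along the path is thus at most $q-1+(h-1)b/2$. If $b\geq1$, this is at most $q-r+hb$. If $b=0$, the sum is at most $q-r$, because it has the parity of $|\gamma|=q-r$ and $r\leq2$. Adding over the flow paths and the remaining edges finishes the proof.
\end{proof}

\subsection{An inner product on pairings}

Let $A=A^+\sqcup A^-$ be a set of signed points with $|A^\pm|=a$. Let $\HH_x(A)$ be the real vector space whose basis is the set of \emph{pairings}, that is, of bijections $\xi:A^+\to A^-$. Give it the bilinear form
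\[
\langle\xi,\eta\rangle=x^{|\xi^{-1}\eta|}.
\]
For points $y,z$ of opposite signs, define $P_{yz},Q_{yz}:\HH_x(A)\to\HH_x(A\setminus\{y,z\})$ as follows.
\begin{itemize}
\item If $\xi$ pairs $y$ with $z$, then $P_{yz}\xi$ is $\xi$ with this pair deleted, and $Q_{yz}\xi=0$.
\item Otherwise $P_{yz}\xi=0$, and $Q_{yz}\xi$ is $x$ times the pairing obtained by deleting $y,z$ and joining their former partners.
\end{itemize}

\begin{lemma}\label{lem:gram}
If $x>0$ and $ax\leq1/2$, the form is positive definite, and for every point $y$
\[
\sum_z\|P_{yz}f\|^2\leq2\|f\|^2,\qquad \|Q_{yz}f\|^2\leq2ax^2\|f\|^2 .
\]
\end{lemma}

\begin{proof}
The two signs play symmetric roles. So we may identify the pairings with $\Sym_a$, and $y$ with the point $a\in A^+$. In $\ell^2(\Sym_a)$ the form is given by right multiplication by $g_a=\sum_\sigma x^{|\sigma|}\sigma$. Jucys' factorisation \cite{Jucys} reads
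\[
g_a=g_{a-1}\Big(1+x\sum_{i<a}(i\ a)\Big).
\]
The last sum is self-adjoint, commutes with $g_{a-1}$, and has norm less than $a$. By induction, $g_a\geq\frac12g_{a-1}>0$. The quadratic form of $g_{a-1}$ on $\ell^2(\Sym_a)$ is $\sum_z\|P_{yz}f\|^2$, which gives the first inequality.

Next, $Q_{yz}$ is $x$ times the sum over $z'\neq z$ of the map $P_{yz'}$ followed by the isometry that renames $z$ as $z'$. The second inequality follows from the first by Cauchy--Schwarz.
\end{proof}

\subsection{Half diagrams and reflection}

Put $C_0=2|V|+8$ and assume $N\geq C_0q$. Fix a slot $j$, and write $L=L_j$ and $R=R_j$. The following definitions are stated for $L$ and apply equally to $R$.

A \emph{half diagram} $\lambda$ on $L$ assigns to each vertex a partial matching between the kets and the bras of $L$. For a terminal, this must be the restriction of its fixed matching. A slot left unmatched for $v$ is a \emph{$v$-end}. Its \emph{colour} is $(v,\text{ket})$ or $(v,\text{bra})$, according to its type. On $R$ we record the opposite type, so that a chord from $L$ to $R$ joins two ends of the same colour.

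The \emph{profile} $n=(n_c)$ of $\lambda$ lists the number of ends of each colour $c$ belonging to an inner vertex. Put
\[
|n|=\sum_cn_c,\qquad n!=\prod_cn_c!,\qquad \bar n=|n|+4 .
\]
There are at most $\bar n$ ends in total, and $\bar n\leq N/2$. A \emph{labelling} numbers the ends of each inner colour $c$ by $1,\dots,n_c$. A terminal end is labelled by the terminal chord that contains it.

Orient each edge $e=uv$ once and for all. Let $A_e$ be the set of labelled $u$-ends and $v$-ends, which depends only on $n$. Give the sign $+$ to the colours $(u,\text{ket})$ and $(v,\text{bra})$, and the sign $-$ to the other two. The $u$-chords and $v$-chords of $\lambda$ form some number $c_e$ of closed loops and $a_e=|A_e|/2$ open paths. (A slot unmatched for both $u$ and $v$ counts as a path without chords.) Along a path the vertices and the types alternate, so its two ends have opposite signs. The paths thus define a pairing $\xi_e(\lambda)$ of $A_e$. Set
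\[
w(\lambda)=\prod_ex_e^{(|L|-a_e)/2-c_e},\qquad
f_n=\sum_\lambda w(\lambda)\bigotimes_e\xi_e(\lambda)\ \in\ \bigotimes_e\HH_{x_e}(A_e),
\]
where the sum runs over the labelled half diagrams with profile $n$.

The terminal chords divide $L$ into $r$ \emph{runs}, one in each residue class modulo $r$. Let $\bp_L$ be the tuple of their lengths. Take a mirror copy of $L$, with kets and bras exchanged, and join each terminal end to its image. This produces the terminal chords for $\bp_L$.

Two labelled half diagrams with the same profile $n$ glue to a configuration for $\bp_L$, and each such configuration arises $n!$ times. It has $c_e+c'_e+a_e-|\xi_e^{-1}\xi_e'|$ loops on the edge $e$, so its weight is $w(\lambda)w(\lambda')\prod_e\langle\xi_e,\xi_e'\rangle$. Therefore
\begin{equation}\label{eq:double}
Z_{\bp_L}=\sum_n\frac{\|f_n\|^2}{n!}.
\end{equation}
Let $\PP_L$ be the probability distribution on profiles proportional to the terms of this sum, and let $\E_L$ be its expectation. Under $\PP_L$, the variable $|n|$ is the number of chords of inner vertices that cross the mirror. Define
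\[
\nu^2=\max_j\ \max\big(\E_{L_j}\bar n^2,\ \E_{R_j}\bar n^2\big).
\]

One of $\bp_L,\bp_R$ equals $\bp$. The other is the tuple $\bp^-$ in which one entry is lowered by one. We have $Z_{\bp^-}\leq CN^XZ_\bp$. To see this, regard a configuration for $\bp^-$ as taking values in $\Sym_q$, and choose $i$ in the short cycle. Multiply $\beta_v$ on the right by $(i\ q)$ for all $v$ on the side of $\snk$ of a fixed minimal cut. This map is injective and multiplies the weight by the product of the $x_e$ over the cut. Hence
\begin{equation}\label{eq:balance}
\sqrt{Z_{\bp_L}Z_{\bp_R}}\leq CN^{X/2}Z_\bp .
\end{equation}

\begin{proposition}\label{prop:reflection}
Suppose that every non-empty set of inner vertices has at least two boundary edges. For $N\geq C_0q$,
\[
\langle\Delta\rangle_N\leq Cq\Big(\frac{\nu}{N}+\frac1{\sqrt N}\Big).
\]
For an even network the hypothesis always holds, and the term $1/\sqrt N$ can be omitted.
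\end{proposition}

\begin{proof}
Fix a slot $j$, a cut $U$, and a set $J\subseteq E\setminus\partial U$. Let $Z(U,J)$ be the total weight of the configurations in which $U_j=U$ and the edges broken at $j$ are exactly those of $J$. Put $\delta=|\partial U|-X$. By Lemma \ref{lem:local}, it suffices to bound $Z(U,J)/Z_\bp$ when $\delta>0$ or $J\neq\emptyset$. Let $J_L$ and $J_R$ be the parts of $J$ inside $U$ and inside its complement.

\smallskip
\emph{Step 1: cutting at $j$.}
A configuration with $U_j=U$ is equivalent to the following data:
\begin{itemize}
\item a half diagram on $L$, with a marked $v$-end $o_v$ for each $v\in U$;
\item a half diagram on $R$, with a marked $v$-end $o_v$ for each $v\notin U$;
\item a colour-preserving bijection between the unmarked ends of inner vertices on the two sides.
\end{itemize}
The marked ends are the partners of $j$. Their colours are prescribed, and the marks of the terminals are fixed. An edge $e=uv\notin\partial U$ is unbroken exactly when $\xi_e$ pairs $o_u$ with $o_v$.

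For a choice of marks $o=(o_v)_{v\in U}$, let $\Phi_o$ be the following tensor product over the edges. An edge $uv$ inside $U$ contributes $Q_{o_uo_v}$ if it lies in $J$, and $P_{o_uo_v}$ otherwise. All other edges contribute the identity. Let $n'$ be the profile of the unmarked ends, and put $g^L_{n'}=\Phi_of_n$, where the inner marks carry the last labels of their colours. Define $g^R_{n'}$ in the same way.

For each cut edge, identify its two marked ends, which have the same sign. Then $g^L_{n'}$ and $g^R_{n'}$ lie in the same space, and we claim that
\begin{equation}\label{eq:glue}
Z(U,J)=\prod_{e\in\partial U}x_e^{1/2}\ \sum_{n'}\frac{\langle g^L_{n'},g^R_{n'}\rangle}{n'!}.
\end{equation}
Each configuration is counted once for each of its $n'!$ labellings, so only the exponent of $x_e$ needs checking. In the weight of a configuration, this exponent is $(|L|+|R|+1)/2$ minus the number of $e$-loops. Suppose that the two pairings being multiplied in \eqref{eq:glue} have $a$ pairs each and together form $\ell$ loops. Their inner product is $x_e^{a-\ell}$. After subtracting the exponents in the weights of the two half diagrams, we are left with:
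\begin{itemize}
\item $a-\ell$ if $e$ is neither cut nor broken, since one side has $a+1$ open paths, one of which closes through $j$;
\item $a-\ell+1$ if $e$ is broken, since one side has $a+1$ open paths and none closes in this way;
\item $a-\ell+\frac12$ if $e$ is cut, since both sides have $a$ open paths.
\end{itemize}
The extra factor $x_e$ in the second case is contained in $Q$. This proves \eqref{eq:glue}.

\smallskip
\emph{Step 2: summing over the marks.}
Let $k_L$ be the number of connected components of the subgraph induced by $U$ that contain no terminal. Define $k_R$ similarly for the complement. Choose a spanning forest of the graph formed by $U$ and its unbroken edges. At most $k_L+|J_L|$ of its trees avoid the terminal. Root these trees arbitrarily, and root the remaining tree at the terminal.

The operator $\Phi_o^*\Phi_o$ is a tensor product of positive operators, one for each edge. By Lemma \ref{lem:gram}, a broken edge contributes at most $2\bar n/N^2$, and an unbroken edge outside the forest at most $2$. Now sum over the marks, starting from the leaves. By the first inequality of that lemma, each non-root vertex costs a factor $2$. Each inner root costs a factor of at most $\bar n$. Thus
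\[
\sum_o\|\Phi_of_n\|^2\leq C\,\bar n^{k_L}(\bar n/N)^{2|J_L|}\,\|f_n\|^2 .
\]
The left side has $n!/n'!$ terms. They are all equal, because $f_n$ is invariant under relabelling. By \eqref{eq:double},
\[
\sum_{n'}\frac{\|g^L_{n'}\|^2}{n'!}\leq C\,Z_{\bp_L}\,\E_L\big[\bar n^{k_L}(\bar n/N)^{2|J_L|}\big].
\]
The same holds on $R$. Applying Cauchy--Schwarz to \eqref{eq:glue} and using \eqref{eq:balance}, we obtain
\begin{equation}\label{eq:UJ}
\frac{Z(U,J)}{Z_\bp}\leq CN^{-\delta/2}\,
\E_L\big[\bar n^{k_L}(\bar n/N)^{2|J_L|}\big]^{1/2}\,
\E_R\big[\bar n^{k_R}(\bar n/N)^{2|J_R|}\big]^{1/2}.
\end{equation}

\smallskip
\emph{Step 3: counting powers.}
Removing from $U$ its $k_L$ components without a terminal leaves a cut, and lowers $|\partial U|$ by at least $2k_L$. Hence $k_L\leq\delta/2$, and likewise $k_R\leq\delta/2$. The right side of \eqref{eq:UJ} is therefore at most
\[
C\,\E_L\big[(\bar n/N)^{\delta/2+2|J_L|}\big]^{1/2}\,\E_R\big[(\bar n/N)^{\delta/2+2|J_R|}\big]^{1/2}.
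\]
If $J\neq\emptyset$, one of the two exponents is at least $2$. If $\delta\geq2$, both are at least $1$. Since $\bar n\leq N$, both cases give the bound $C\nu/N$.

The remaining case is $J=\emptyset$ and $\delta=1$. Then $k_L=k_R=0$, and \eqref{eq:UJ} gives $CN^{-1/2}$. This case does not occur in an even network. Finally, in an even network the boundary of a non-empty set of inner vertices is non-empty and has even size, so the hypothesis holds.
\end{proof}

\section{Main result: the flow formula for moments of growing order}\label{sec:main}

\subsection{General networks}

The trivial bound $\nu\leq Cq$ already gives the optimal range for general networks.

\begin{theorem}\label{thm:general}
For every network, all $p\geq2$, all real $N\geq2$, and $\bp\in\{(p),(p,p)\}$,
\[
1\leq\RR_\bp(N)\leq\exp(Cp^2/N).
\]
\end{theorem}

\begin{proof}
Suppose that a set $W$ of inner vertices has a single boundary edge, ending at $u\notin W$. Sum the weights of the edges meeting $W$ over $(\beta_v)_{v\in W}$. By translation invariance the result does not depend on $\beta_u$, so it factors out of $Z_\bp$. Keeping only the edges of a spanning tree shows that this factor lies between $1$ and
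\[
\prod_{i<q}(1+i/N)^{|W|}\leq e^{|W|q^2/N}.
\]
We may therefore delete $W$. Repeating this, we may assume the hypothesis of Proposition \ref{prop:reflection}.

That proposition, the bound $\nu\leq Cq$ and \eqref{eq:integrate} give
\[
\log\RR_\bp(N)\leq C\big(q^2/N+q/\sqrt N\big)\qquad(N\geq N_0:=C_0q).
\]
This proves the theorem for $N_0\leq N\leq N_1:=C_0q^2$. For $N\geq N_1$, positivity of the coefficients gives
\[
\RR_\bp(N)-1\leq\frac{N_1}{N}\big(\RR_\bp(N_1)-1\big)\leq Cq^2/N .
\]
For $N\leq N_0$, the bound on the degree gives $\RR_\bp(N)\leq\RR_\bp(N_0)(N_0/N)^{|E|q}\leq\exp(Cq^2/N)$.
\end{proof}

It follows that the limiting moments are within a polynomial factor of $K^p$. This is an analogue of Haagerup's inequality \cite{Haagerup}.

\begin{lemma}\label{lem:RD}
For every network and all $p\geq1$, we have $m_p\geq c\,p^{-2X}K^p$.
\end{lemma}

\begin{proof}
We may assume $p\geq2$. Since $\trace\rho^{2p}\leq(\trace\rho^p)^2$, formula \eqref{eq:wick} gives $Z_{(2p)}\leq Z_{(p,p)}$ for integer $N$. Taking $N=p^2$ in Theorem \ref{thm:general} yields $m_{2p}\leq C_1p^{2X}m_p^2$. So $u_p=4^XC_1p^{2X}m_p$ satisfies $u_{2p}\leq u_p^2$. By \eqref{eq:K}, $K=\lim_iu_{2^ip}^{1/(2^ip)}\leq u_p^{1/p}$.
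\end{proof}

\subsection{Few chords cross a diameter}

To go further we need a better bound on $\nu$. The idea, due to Carne \cite{Carne} in the setting of random walks, is that a $p$-th power is close to a polynomial of degree about $\sqrt p$.

\begin{lemma}\label{lem:nu}
In the setting of Section \ref{sec:tools}, for every integer $N\geq C_0q$,
\[
\nu^2\leq Cp\,\big(\log\RR_{(2q)}(N)+\log N\big).
\]
\end{lemma}

\begin{proof}
Let $L$ be a half with run lengths $p_i'\in\{p-1,p\}$, and put $q'=|L|\leq q$. Set
\[
G=N^{X/2}\begin{pmatrix}0&M\\ M^*&0\end{pmatrix},\qquad \Lambda=\|G\|^2=N^X\|\rho\| .
\]
The $i$-th run corresponds to an alternating product $F_i$ of $p_i'$ factors $N^{X/2}M$ and $N^{X/2}M^*$. This product is a block of $G^{p_i'}$. For $F=\bigotimes_iF_i$ and the Hilbert--Schmidt norm $\|\cdot\|_2$, Lemma \ref{lem:RD} gives
\begin{equation}\label{eq:Flower}
\E\|F\|_2^2=N^{Xq'}Z_{\bp_L}\geq N^{-C}K^{q'} .
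\end{equation}

Consider the Wick expansion of $\E\|F\|_2^2$. The pairings with exactly $\ell$ pairs between $F$ and $\overline F$ add up to the squared norm of the projection of $F$ on the $\ell$-th Wiener chaos \cite[Chapter 3]{Janson}. These are the terms with $|n|=\ell$ in \eqref{eq:double}. Hence, for any matrix $F'$ whose entries are polynomials of degree at most $\ell$ in the Gaussian variables and their conjugates,
\begin{equation}\label{eq:chaos}
\PP_L(|n|>\ell)\leq\frac{\E\|F-F'\|_2^2}{\E\|F\|_2^2}.
\end{equation}

Let $\mathsf T_k$ be the Chebyshev polynomials, and let $\zeta_a$ be the absolute value of a sum of $a$ independent uniform signs. For $\kappa>0$ one has $y^a=\kappa^a\,\E\,\mathsf T_{\zeta_a}(y/\kappa)$. For an integer $h\geq1$ put
\[
\varphi_a(y)=\kappa^a\,\E\big[\mathsf T_{\zeta_a}(y/\kappa)\,\mathbf 1_{\zeta_a\leq h}\big].
\]
For $|y|\leq\kappa$ we have $|\varphi_a(y)|\leq\kappa^a$, and Hoeffding's inequality gives $|y^a-\varphi_a(y)|\leq2\kappa^ae^{-h^2/2a}$. For $|y|\geq\kappa$ all the values $\mathsf T_{\zeta_a}(y/\kappa)$ have the same sign, so $|\varphi_a(y)|$ and $|y^a-\varphi_a(y)|$ are at most $|y|^a$.

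Define $F'$ like $F$, with $\varphi_{p_i'}(G)$ in place of $G^{p'_i}$. Its degree is at most $2|V|h$. The operator norm of $F-F'$ is at most $4\kappa^{q'}e^{-h^2/2p}$ when $\Lambda\leq\kappa^2$, and at most $2\Lambda^{q'/2}$ otherwise. The matrices have size at most $N^C$, so
\[
\E\|F-F'\|_2^2\leq N^C\big(\kappa^{2q'}e^{-h^2/p}+\kappa^{2q'-4q}\,\E\Lambda^{2q}\big).
\]
Put $\tau=\log\RR_{(2q)}(N)$. By \eqref{eq:R}, \eqref{eq:wick} and \eqref{eq:K}, we have $\E\Lambda^{2q}\leq N^CK^{2q}e^\tau$. Take $\kappa^2=Ke^{z/q}$ with $z\geq0$. Then \eqref{eq:Flower} and \eqref{eq:chaos} give
\[
\PP_L(|n|>2|V|h)\leq N^{C_1}\big(e^{z-h^2/p}+e^{\tau-z}\big).
\]
Choose $z=\tau+(C_1+2)\log N$ and $h=\lceil\sqrt{2pz}\,\rceil$. The right side is then at most $2N^{-2}$. Since $\bar n\leq N$, we conclude that $\E_L\bar n^2\leq(4+2|V|h)^2+2\leq Cpz$.
\end{proof}

\begin{theorem}\label{thm:even}
For every even network, all $p\geq2$, all real $N\geq2$, and $\bp\in\{(p),(p,p)\}$,
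\[
1\leq\RR_\bp(N)\leq\exp\big(Cp^3\log p/N^2\big).
\]
\end{theorem}

\begin{proof}
Let $\Theta(p)$ be the least number $\Theta\geq1$ such that $\log\RR_{(p)}(N)\leq\Theta\,(p^3/N^2+\log N)$ for all $N\geq2$. Theorem \ref{thm:general} gives $\Theta(p)\leq Cp^2$. Put
\[
\psi(N)=\frac{p^3}{N^2}+\frac{p^{3/2}\sqrt{\log N}}{N}.
\]
For integer $N\geq C_0q$, Proposition \ref{prop:reflection} and Lemma \ref{lem:nu} give $\langle\Delta\rangle_N\leq C\sqrt{\Theta(2q)}\,\psi(N)$. Since $\langle\Delta\rangle_N$ is non-increasing, this extends to real $N\geq C_0q$. Integrating in \eqref{eq:integrate}, we find
\begin{equation}\label{eq:boot}
\log\RR_\bp(N)\leq C\sqrt{\Theta(2q)}\,\psi(N).
\end{equation}
For $2\leq N\leq C_0q$ the same inequality follows from Theorem \ref{thm:general}, because $p^2/N\leq Cp^3/N^2$ there.

Take $\bp=(p)$ in \eqref{eq:boot}. As $\psi(N)\leq2(p^3/N^2+\log N)$, we get $\Theta(p)\leq C_1\sqrt{\Theta(2p)}$ with $C_1\geq1$. Iterating gives $\Theta(p)\leq C_1^2\,\Theta(2^ip)^{2^{-i}}$. Since $\Theta$ grows at most polynomially, letting $i\to\infty$ yields $\Theta(p)\leq C_1^2$. So \eqref{eq:boot} becomes $\log\RR_\bp(N)\leq C\psi(N)$, for both choices of $\bp$.

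Finally, let $N_1=2p^{3/2}\sqrt{\log p}$. For $2\leq N\leq N_1$ we have $\log N\leq C\log p$, hence $\psi(N)\leq C(N_1/N)^2$, as required. In particular $\RR_\bp(N_1)\leq C$. For $N\geq N_1$, recall that $\RR_\bp$ is a polynomial in $1/N^2$ with non-negative coefficients. This gives $\RR_\bp(N)-1\leq C(N_1/N)^2$.
\end{proof}

\subsection{From Gaussian tensors to Haar unitaries}

We use the following estimate of Collins and Matsumoto \cite[Theorem 1.1]{CM}. If $\sigma\in\Sym_q$ and $D>\sqrt6\,q^{7/4}$, then
\begin{equation}\label{eq:CM}
1\leq\frac{D^{q+|\sigma|}\Wg(D,\sigma)}{\Mob(\sigma)}\leq\frac1{1-6q^{7/2}/D^2}.
\end{equation}
Here $\Mob(\sigma)$ is a signed product of Catalan numbers, with $\Mob(\id)=1$ and $|\Mob(\sigma)|\leq4^{|\sigma|}$. We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\rho_S$ be a non-trivial marginal of the random graph state on a fixed graph, with subsystem dimensions $d_eN$ for fixed positive integers $d_e$. Put
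\[
Y_p=\frac{\trace\rho_S^p}{m_p\,N^{-X(p-1)}} .
\]
There is a constant $C$, depending only on the graph, the marginal and the $d_e$, such that for all integers $p,N\geq2$ and for $r=1,2$,
\[
\big|\E\,Y_p^r-1\big|\leq\exp\Big(\frac{Cp^3\log p}{N^2}\Big)-1 .
\]
In particular, $Y_p\to1$ in $L^2$ whenever $p^3\log p=o(N^2)$.
\end{theorem}

\begin{proof}
Let $q=rp$, let $\bp$ consist of $r$ entries equal to $p$, and put $\theta=6q^{7/2}/N^4$. If $N<8$ or $\theta>1/2$, then $N\leq Cp$. In that case the claim follows from $0\leq Y_p\leq(CN^X)^p$. So assume $N\geq8$ and $\theta\leq1/2$.

The unitaries at the vertices merged into the terminals do not affect the spectrum of $\rho_S$, and we drop them. Write $D_I$ for the total dimension of a set $I$ of subsystems. Integrating the other unitaries by the Weingarten formula, as in \cite[Section 5.1]{CNZ}, gives
\begin{equation}\label{eq:Wg}
\E(\trace\rho_S^p)^r=\sum_{\alpha,\beta\in\Sym_q^V}\ \prod_{v\in V}
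\frac{D_{I_v}^{\,q}\Wg(D_{I_v},\alpha_v^{-1}\beta_v)}{D_{T_v}^{|\alpha_v|}\,D_{S_v}^{|\gamma^{-1}\alpha_v|}}
\ \prod_{e=uv\in\Gamma}x_e^{|\beta_u^{-1}\beta_v|},
\end{equation}
where $\beta$ equals $\id$ or $\gamma$ at the merged vertices.

We compare this sum with a second network. Split each inner vertex $v$ into two. The first copy carries $\alpha_v$ and the edges coming from $S_v$ and $T_v$. The second carries $\beta_v$ and the edges of $\Gamma$. Join the two copies by $|I_v|$ new edges. The split network is even. Give it the parameter $N/4$, the integers $4d_e$ on the old edges, and the integer $1$ on the new edges. The old edges keep their values $x_e$, and the new edges have $x_e=4/N$.

Its minimal configurations are found as in \cite{CNZ}. Apply the inequalities
\[
|\alpha_v|+|\alpha_v^{-1}\beta_v|\geq|\beta_v|,\qquad
|\gamma^{-1}\alpha_v|+|\alpha_v^{-1}\beta_v|\geq|\gamma^{-1}\beta_v|
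\]
$|T_v|$ and $|S_v|$ times respectively. They show that the sum of the lengths for $(\alpha,\beta)$ is at least the sum for $\beta$ in the original network, with equality when $\alpha=\beta$. If $(\alpha,\beta)$ is minimal, then $\beta$ is minimal and both inequalities are equalities. Adding them and using that $\beta_v$ is geodesic gives $\alpha_v=\beta_v$. The minimal configurations of the split network are therefore the pairs $(\beta,\beta)$ with $\beta$ minimal. Their total weight is $Z_0=N^{-X(q-r)}m_p^r$.

Put $A=(1-\theta)^{-|V|}$. Since $D_{I_v}\geq N^{|I_v|}\geq N^2$, estimate \eqref{eq:CM} applies, and $4/D_{I_v}\leq(4/N)^{|I_v|}$. So each term of \eqref{eq:Wg} is, in absolute value, at most $A$ times the corresponding weight in the split network. Moreover, the minimal terms add up to a number between $Z_0$ and $AZ_0$. Writing $\RR'_\bp$ for the polynomial of the split network, we obtain
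\[
|\E\,Y_p^r-1|\leq A\,\RR'_\bp(N/4)-1 .
\]
We have $\log A\leq2|V|\theta\leq Cp^3/N^2$, since $q\leq N^{8/7}$. Theorem \ref{thm:even} now finishes the proof.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{The largest eigenvalue and the min-entropy}

\begin{theorem}\label{thm:edge}
Let $\rho_S$ be as in Theorem \ref{thm:main}, and let $K=\lim_pm_p^{1/p}$. For $N\geq2$,
\[
\E\big|N^X\lambda_{\max}(\rho_S)-K\big|\leq C\,\frac{(\log N)^{4/3}}{N^{2/3}} .
\]
The same bound holds for $\E|H_\infty(\rho_S)-X\log N+\log K|$, where $H_\infty=-\log\lambda_{\max}$.

For the Gaussian matrix $\rho=MM^*$ of a network, $\E|N^X\lambda_{\max}(\rho)-K|$ satisfies this bound if the network is even. For any network it is at most $CN^{-1/2}\log N$.
\end{theorem}

\begin{proof}
Define $Y_p$ for $\rho$ in the same way as for $\rho_S$, and let $\Lambda=N^X\lambda_{\max}$. For graph states and even networks, put $p_0=(N^2/\log N)^{1/3}$. For general networks, put $p_0=N^{1/2}$. We must show that $\E|\Lambda-K|\leq C\log N/p_0$, and we may assume that $N$ is large.

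For $2\leq p\leq p_0$, Theorems \ref{thm:general}, \ref{thm:even} and \ref{thm:main} give
\[
\E Y_p\leq C,\qquad \PP(Y_p<1/2)\leq4\,\E(Y_p-1)^2\leq C(p/p_0)^2 .
\]
By \eqref{eq:rank},
\[
\Lambda^p\leq N^Xm_pY_p\leq CN^X\Lambda^p .
\]
Take $p=\lfloor p_0\rfloor$. The first inequality, \eqref{eq:K} and Jensen's inequality give
\[
\E\max(\Lambda,K)\leq K(CN^X)^{1/p}\leq K+C\log N/p_0 .
\]

For the other direction, suppose that $Y_p\geq1/2$ for some $2\leq p\leq p_0$. The second inequality and Lemma \ref{lem:RD} give $\Lambda^p\geq N^{-C}K^p$, so $K-\Lambda\leq C_1\log N/p$. Enlarge $C_1$ so that $K\leq C_1\log N$. Let $2^l$ be the largest power of two not exceeding $p_0$, and consider the first $i$, if any, with $Y_{2^i}<1/2$. This gives
\[
\E(K-\Lambda)_+\leq\frac{C_1\log N}{2^l}+\sum_{i=1}^l\frac{C_1\log N}{2^{i-1}}\;C\Big(\frac{2^i}{p_0}\Big)^2\leq\frac{C\log N}{p_0}.
\]

Finally, $\trace\rho_S=1$ and \eqref{eq:rank} imply $\Lambda\geq c$ for graph states. Hence $|\log\Lambda-\log K|\leq C|\Lambda-K|$, which proves the statement about $H_\infty$.
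\end{proof}

For example, the marginals of \cite{CNZ} that lead to the Fuss--Catalan law of order $s$ have $K=(s+1)^{s+1}/s^s$. When the limit is a classical product of Fuss--Catalan laws, as for cycle graphs, $K$ is the product of these numbers. The theorem applies equally when the limiting distribution has no known closed form. In that case \eqref{eq:K} and Lemma \ref{lem:RD} give the approximations $m_p^{1/(p-1)}\leq K\leq(Cp^{2X}m_p)^{1/p}$.

\subsection{Optimality of the exponents}

Let $\Gamma$ be a single loop with $d_e=1$, and trace out one of its two subsystems. The network is a path with one inner vertex, and $m_p$ is the $p$-th Catalan number. The marginal has the law of $\rho/\trace\rho$, which is independent of $\trace\rho$. Therefore
\[
\E Y_p=\RR_{(p)}(N)\prod_{i<p}(1+i/N^2)^{-1}.
\]
The configurations of defect two are the permutations of genus one. For $p\geq3$ there are $(2p-3)!/(6\,(p-2)!\,(p-3)!)$ of them \cite{CH}. It follows that
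\[
\E Y_p\geq\Big(1+\frac{(p+1)p(p-1)(p-2)}{24(2p-1)N^2}\Big)e^{-p^2/N^2}.
\]
If $p\sim aN^{2/3}$ with $a>0$, then $\liminf\E Y_p\geq1+a^3/48$. So the range in Theorem \ref{thm:main} is optimal up to the logarithm. For the same graph, $N^{2/3}(N\lambda_{\max}-4)$ has a non-degenerate Tracy--Widom limit \cite{Nechita}. The exponent $2/3$ in Theorem \ref{thm:edge} is thus optimal as well.

For general networks, take one inner vertex with two edges to $\src$ and one edge to $\snk$, with all $d_e=1$. Then $m_p=1$ and every transposition has defect one, so $\RR_{(p)}(N)\geq1+\binom p2/N$. Hence the range $p=o(N^{1/2})$ in Theorem \ref{thm:general} cannot be enlarged, and Theorem \ref{thm:even} fails without the parity assumption.

\subsection{Counting nearly optimal configurations}

Our estimates also bound the number of approximate solutions of the minimisation problem of \cite{CNZ} in terms of the number of exact solutions.

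\begin{corollary}
Fix a network with all $d_e=1$, and let $p\geq2$ and $k\geq1$. The number of configurations for $(p)$ with defect $k$ is at most $m_p\,(Cp^2/k)^k$. If the network is even, the number with defect $2k$ is at most $m_p\,(Cp^3\log p/k)^k$.
\end{corollary}

\begin{proof}
After division by $m_p$, these numbers are coefficients of $\RR_{(p)}$, and we may assume $k\leq|E|p$. Bound one term of $\RR_{(p)}$ by the whole polynomial. Apply Theorem \ref{thm:general} at $N=C_1p^2/k$, or Theorem \ref{thm:even} at $N^2=C_1p^3\log p/k$, with $C_1$ large enough that $N\geq2$.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

For every fixed graph, the maximal flow formula describes the moments of a marginal almost up to order $N^{2/3}$. It therefore determines the top of the spectrum, as well as its bulk.

Several questions remain open. We do not know whether the factor $\log p$ in Theorem \ref{thm:main} is necessary. It enters only through Lemma \ref{lem:nu}. We have bounded the fluctuations of the largest eigenvalue without identifying their law, and for particular graphs they may be much smaller than our bound. Our argument says nothing about the smallest non-zero eigenvalue or about gaps inside the spectrum. Finally, our constants come from a sum over all cuts and are not uniform in the graph. Graphs that grow with $N$ would require a finer count of the nearly minimal cuts.

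\end{document}
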